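# Learning with a Missing Feature: Minimax Regret as a Function of Auxiliary Data and Pretrained Model Size

Claude

*Autonomous unpublished manuscript*

## Abstract

When a feature is missing during online decision-making, it is natural to fit an imputation model on auxiliary data and to size that model for predictive accuracy. We study the limits of this approach in the nonparametric linear contextual bandit of Yan, Zhang and Guo (2026). For two classes of tasks, we determine the minimax regret up to logarithmic factors, jointly in the horizon, the feature dimension, the auxiliary sample size and the number of bits in the pretrained model. Besides the linear and nonparametric rates, the regret contains a third term that can dominate both. In that regime, a model sized for prediction can be polynomially suboptimal however it is trained and used, while a larger model that stores mostly noise is optimal. With at least as many auxiliary samples as rounds, the third term disappears. There we obtain the minimax rate over all tasks and remove a factor $d^{3/2}$ from the earlier imputation penalty.

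## 1 INTRODUCTION

A contextual bandit with an unobserved feature faces two learning problems. It must learn how that feature depends on the observed context, and how the reward depends on the features. Auxiliary data with complete contexts, but no rewards, bear directly on the first problem only.

Yan et al. (2026) fit an imputation model to $N$ such samples and then run a $d$-dimensional linear bandit for $T$ rounds. Suppose the missing feature is a noisy $\beta$-Hölder function of $q$ observed coordinates. Their Proposition 4.2 gives regret
$$\tilde O\big(d\sqrt T+d^{3/2}\,TN^{-\beta/(2\beta+q)}\big).$$
Their lower bound is also the sum of a linear and a nonparametric term. It comes from an instance in which the two learning problems occur in different rounds. They leave the sharp dependence on small $N$ open.

When the two problems occur in the same rounds, each can obstruct the other. Rewards reveal little about the missing feature until a good action is found, and a good action is hard to recognize until the feature can be predicted. Auxiliary data can break this deadlock with information far too noisy to improve prediction. We ask how much such data are worth, and how much of them a pretrained model must retain.

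**Our contributions.** We consider arbitrary feature maps with at most $e^k$ candidate parameters, and product feature maps with at most $e^k$ actions. For $\log T\lesssim k\le\sqrt d$ and unrestricted model size, the minimax regret in both classes is, up to logarithms and truncation at $T$,
$$
\sqrt{dkT}\;+\;T(N+T)^{-\frac{\beta}{2\beta+q}}\;+\;T\left(\frac{dk}{T\,(N+T/d)}\right)^{\frac{\beta}{4\beta+q}}. \tag{1.1}
$$
In the third term, one auxiliary sample is worth $d$ online rounds.

We also find the rate for models of $b$ bits, for every $b$ at least the size needed for rate-optimal prediction. For example, take $\beta=1$, $q=2$, $d=\sqrt T$, $k\asymp\log T$, $N\le T$ and $b\ge\sqrt N$. The first two terms of (1.1) are both $\tilde\Theta(T^{3/4})$, but the minimax regret is
$$
\tilde\Theta\Big(\min\big\{T^{5/6},\;T^{11/12}N^{-1/6}+T^{15/16}(Nb)^{-1/8}\big\}\Big). \tag{1.2}
$$
Here prediction needs about $\sqrt N$ bits. For $\sqrt T\ll N\ll T$, optimal regret needs about $\sqrt N\,(T/N)^{1/6}$ bits, so the model must grow with the downstream horizon.

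### 1.1 Related works

**Bandits with missing or nonparametric contexts.** Kirschner and Krause (2019) use expected features when the context distribution is known. Hu and Simchi-Levi (2025) study pretrained imputation, and Dasarathy et al. (2026) study partially observed action vectors. Cai et al. (2024) obtain rates of the form of the second term of (1.1) for a constant number of arms and offline reward data. Ma and Cai (2026) obtain a sum of linear and nonparametric rates for single-index bandits.

Without auxiliary data, our hard instance is a smoothed rank-one multi-task linear bandit. Yang et al. (2022) prove an additive rate for multi-task problems on the unit ball. Our main concern is the effect of $N$ and $b$, which have no counterpart there. Hiding a good action in a random code follows Du et al. (2020) and Lattimore et al. (2020). Lattimore and Hao (2021) show that adaptive learners can defeat signal-to-noise heuristics in low-rank bandits, and our lower bound must rule this out.

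**Connections to broader areas.** The exponent $4\beta+q$ is that of nonparametric testing (Ingster and Suslina, 2003). A product of two sample sizes also governs likelihood-free testing (Gerber and Polyanskiy, 2024). Our conclusion about model size is related to undersmoothing in functional estimation (Goldstein and Messer, 1992) and to memorization in classification (Brown et al., 2021). Other borrowed techniques are credited where they are used.

**Notation.** Constants may depend on $(\beta,L,q)$, and $T$ exceeds such a constant. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log T$. Inverses of singular matrices are pseudo-inverses. We put
$$r=q/\beta,\qquad \epsilon_N=N^{-1/(2+r)},\qquad b_N=\epsilon_N^{-r}.$$
For $\epsilon\le1$, the *$\epsilon$-grid* divides each axis of $[0,1]^q$ into $\lceil\epsilon^{-1/\beta}\rceil$ equal parts. Its number of cells $H$ satisfies $\epsilon^{-r}\le H\le2^q\epsilon^{-r}$.

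## 2 PROBLEM SETUP

We use the nonparametric model of Yan et al. (2026, Section 4.3), with a bound on $f$ added.

(a) **Context generation.** Independently in each round, $S_t$ is uniform on $[0,1]^q$ and $W_t=f(S_t)+\xi_t$ with $\xi_t\sim\mathcal N(0,1)$. Only $S_t$ is observed. The unknown $f$ satisfies $|f|\le1$ and $|f(s)-f(s')|\le L\|s-s'\|^\beta$, where $\beta\in(0,1]$.

(b) **Action and reward.** A known *task* consists of a finite action set $\mathcal A$, a measurable map $\Phi(s,w,a)\in[-1,1]^d$, and a subset $\Theta$ of the unit ball on which $|\theta^\top\Phi|\le1$. The reward $R_t\in[-1,1]$ has conditional mean $\theta^{\star\top}\Phi(S_t,W_t,A_t)$ for an unknown $\theta^\star\in\Theta$.

(c) **Pretraining.** A possibly randomized map turns $N$ independent copies of $(S,W)$ into a string $Z$ of $b$ bits, which is given to the online policy. The map may depend on all numerical parameters, but not on the task. We write $b=\infty$ when the raw data are kept.

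Throughout, $d\le T$, $1\le N\le T^{2+r}$, $k\ge1$ and $b\ge b_N$. Here $\epsilon_N$ is the minimax rate for estimating $f$, and $b_N$ is the order of the metric entropy at that accuracy.

With $\mu(s,a)=\mathbb E\,\theta^{\star\top}\Phi(s,f(s)+\xi,a)$, the regret is
$$\mathcal R_T=\mathbb E\sum_{t=1}^T\Big[\max_a\mu(S_t,a)-\mu(S_t,A_t)\Big].$$

**Remark 2.1.** This is the conditional-expectation benchmark of Yan et al. (2026). Their primary benchmark observes $W_t$. It adds a nonnegative term that no policy affects, so our lower bounds hold for it too. That term can be linear in $T$: if $f=0$ and the reward is $a\operatorname{sign}(W_t)$ with $a=\pm1$, the oracle earns $T$ and every policy earns $0$ in expectation. We therefore read their upper bound with the conditional benchmark.

For a class $\mathsf C$ of tasks, define
$$\mathfrak R(\mathsf C)=\inf_{\text{pretraining}}\ \sup_{\text{task}\in\mathsf C}\ \inf_{\text{policy}}\ \sup_{\theta^\star,\,f,\,\text{noise}}\mathcal R_T .$$
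We consider three classes:

- $\mathsf{All}$ contains all tasks.
- $\mathsf{Par}_k$ contains the tasks with $|\Theta|\le e^k$.
- $\mathsf{Act}_k$ contains the tasks with $|\mathcal A|\le e^k$ and $\Phi(s,w,a)=g(w)\psi(a)$ for a scalar function $g$.

To state the rate, let
$$M(\epsilon)=\min\{N,\ b(1+N\epsilon^r)\}.$$
This will be the number of auxiliary samples that $b$ bits are worth at resolution $\epsilon$. Let $\epsilon_{\rm int}(n)$ be the unique positive solution of
$$n\,\big(M(\epsilon)+n/d\big)\,\epsilon^{4+r}=dk, \tag{2.1}$$
and put
$$\epsilon(n)=\max\Big\{\sqrt{dk/n},\ (N+n)^{-1/(2+r)},\ \epsilon_{\rm int}(n)\Big\}. \tag{2.2}$$
For $b=\infty$, $T\epsilon(T)$ has order (1.1).

The function $\epsilon(n)$ is nonincreasing. The function $n\epsilon(n)$ is nondecreasing, because replacing $(n,\epsilon)$ by $(yn,\epsilon/y)$ with $y\ge1$ does not increase the left side of (2.1).

## 3 THE HINT-AND-TEST ALGORITHM

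The algorithm uses noisy information about $f$ only to choose directions in which to test candidate parameters. It estimates the reward function after these tests. We describe it for $\mathsf{Par}_k$; the version for $\mathsf{Act}_k$ is in Appendix D.2.

**Linearization.** Gaussian noise makes every feature map nearly linear in a few functions of $f(s)$.

**Lemma 3.1.** There are $\kappa=O(\log T)$, a function $h:\mathbb R\to\mathbb R^\kappa$ and a linear map $g\mapsto\gamma[g]\in\mathbb R^\kappa$ with the following properties. Put $\alpha(u)=\mathbb Eh(u+\xi)$. For $|u|,|u'|\le1$ and $\sup|g|\le1$,
$$\mathbb E\|h(u+\xi)\|^2\le3\kappa,\qquad\|\alpha(u)\|\le2,\qquad\|\alpha(u)-\alpha(u')\|\le2|u-u'|,$$
$$\|\gamma[g]\|\le1,\qquad|\mathbb Eg(u+\xi)-\alpha(u)^\top\gamma[g]|\le T^{-3}.$$

The proof is in Appendix A. Put $\gamma_\theta(s,a)=\frac12\gamma[\theta^\top\Phi(s,\cdot,a)]$, and replace each reward by a random sign with mean $R_t/2$. By coupling, at the cost of a factor $2$ and an additive constant in regret, the upper-bound analysis may assume that
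$$R_t\in\{\pm1\},\qquad\mu(s,a)=\alpha(f(s))^\top\gamma_{\theta^\star}(s,a).$$

Let $\mathcal V_\theta(s)\subset\mathbb R^{\mathcal A}$ be the span of the $\kappa$ coordinates of $\gamma_\theta(s,\cdot)$. The sum $\mathcal V(s)$ of these spaces over $\theta$ has dimension at most $D=\kappa d$.

**Phases.** Phases are indexed by $n=1,2,4,\dots$. Phase $n$ uses $\epsilon=\lambda\epsilon(n)$ and $\delta=\lambda'\epsilon$, where $\lambda$ and $\lambda'$ are sufficiently large powers of $\log T$. Phases with $\epsilon\ge1$ are skipped.

Let $\mathcal H$ be the space of $\mathbb R^\kappa$-valued functions that are constant on the cells of the $\epsilon$-grid, with the $L_2$ inner product. A bar denotes cell averages, and $\bar\alpha$ is the cell average of $\alpha\circ f$.

**Exploration.** We use gap-weighted designs, as in Zhu et al. (2022). Given an estimate $\hat\mu$, define
$$\hat\Gamma(s,a)=\max_{a'}\hat\mu(s,a')-\hat\mu(s,a),\qquad\rho=\frac{\delta}{\delta+\hat\Gamma},\qquad|x|_s^2=\max_a\rho(s,a)x(a)^2.$$

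By the Kiefer–Wolfowitz theorem, every $j$-dimensional space of functions on a finite set has a distribution $p^0$ such that $\max x^2\le j\,\mathbb E_{p^0}x^2$ throughout the space. For a space $V$, apply this to $\sqrt\rho\,V$. Give action $a$ probability $p^0(a)\rho(s,a)$, and give the remaining mass to a maximizer of $\hat\mu(s,\cdot)$. The resulting distribution $p=p_s[V]$ satisfies
$$|x|_s^2\le\dim(V)\,\mathbb E_px^2\ \ (x\in V),\qquad\mathbb E_px^2\le2|x|_s^2\ \ (x\in\mathbb R^{\mathcal A}),\qquad\mathbb E_p\hat\Gamma\le\delta. \tag{3.1}$$

**Test vectors.** Fix a pair $(\theta,\theta')$, and take moments under $p_s[\mathcal V(s)]$. Let $x(s,\cdot)$ be the residual from the least-squares regression of $\gamma_{\theta'}(s,\cdot)$ on $\gamma_\theta(s,\cdot)$. Put
$$\Sigma_s=\mathbb E\,xx^\top,\qquad Q_s=D\Sigma_s(I+D\Sigma_s)^{-1},\qquad\zeta(s,a)=D(I+D\Sigma_s)^{-1}x(s,a).$$
A round $(S,A,R)$ gives the vector
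$$X=H\,\mathbf 1_{\mathrm{cell}(S)}\,\bar Q^{-1/2}\zeta(S,A)R\ \in\mathcal H. \tag{3.2}$$
Its mean is exactly zero when $\theta=\theta^\star$, whatever $f$ is. This extends the action centering of Krishnamurthy et al. (2018).

**Hints.** Let $J=\lceil C(k+\log T)\rceil$ for a large constant $C$. Independent vectors $U_1,\dots,U_J$ are *hints for $m$* if, for every unit vector $v$,
$$\mathbb E\langle U_j-m,v\rangle^2=\tilde O(\epsilon^2),\qquad\mathbb E\|U_j-m\|^2=\tilde O(n\epsilon^4/d). \tag{3.3}$$
Their total error may be much larger than $\|m\|$. Their *list* consists of the nonzero subset sums of the $U_j$, normalized to unit length.

**Algorithm 1.** Start with $\hat\mu=0$. In phase $n$:

1. Play $p_s[\mathcal V(s)]$ for $2n$ rounds.
2. Form a list for each pair $(\theta,\theta')$. If $\epsilon\ge\epsilon_N$ or $M(\epsilon)\ge n/d$, use $\bar Q^{1/2}$ times the stored hints of Lemma 4.1. Otherwise use $J$ block averages of (3.2) from the first $n$ rounds.
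3. From the other $n$ rounds, estimate $\mathbb E\langle X,v\rangle$ by median of means for every pair and every $v$ in its list. Discard $\theta$ if an estimate for some pair $(\theta,\theta')$ exceeds $\eta=C\sqrt{DJ/n}$.
4. Choose a survivor $\hat\theta$ and play $p_s[\mathcal V_{\hat\theta}(s)]$ for $n$ rounds. Update $\hat\mu$ by the constrained least-squares fit in Appendix D.1.

## 4 REGRET ANALYSIS

Section 4.1 shows that hints can be stored and that they suffice for testing. Section 4.2 states the regret bound, and Section 4.3 applies it to unrestricted tasks.

### 4.1 What the pretrained model provides

The model stores an ordinary estimate of $f$, together with unsmoothed averages from randomly chosen cells of finer grids.

**Lemma 4.1.** There is a $b$-bit pretraining map whose output agrees, with probability $1-O(1/T)$, with an idealized output that provides:

(i) a function $\tilde f$ with $|\tilde f|\le1$ and $\|\tilde f-f\|_\infty=\tilde O(\epsilon_N)$;

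(ii) conditionally on $\tilde f$, and independently across phases, hints for $\bar\alpha$ in every phase with $\epsilon\ge\epsilon_N$ or $M(\epsilon)\ge n/d$.

**Lemma 4.2.** Let $U_1,\dots,U_J$ be independent, with $\mathbb E\|U_j-m\|^2\le\tau^2$ and $\mathbb E\langle U_j-m,v\rangle^2\le\sigma^2$ for every unit $v$. With probability at least $1-e^{-J/6}$, the following holds for all $\eta\ge0$. If $\langle v,m\rangle\le\eta$ throughout their list, then
$$\|m\|^2\le C\big(\sigma^2+\eta^2+\eta\tau/\sqrt J\big).$$

The proofs are in Appendices B and C. For hints and $\eta=O(\sqrt{DJ/n})$, the right side is $\tilde O(\epsilon^2)$.

### 4.2 The regret bound

**Theorem 4.1.** Both $\mathfrak R(\mathsf{Par}_k)$ and $\mathfrak R(\mathsf{Act}_k)$ are $\tilde O(T\epsilon(T))$.

The proof is in Appendix D. It requires no smoothness of $\Phi$.

### 4.3 Application of Theorem 4.1

Every $\Theta$ has a $T^{-3}d^{-1/2}$-net of log-cardinality $O(d\log T)$. Replacing $\theta^\star$ by a net point changes the regret by $O(1)$, again by coupling. Hence Theorem 4.1 applies to $\mathsf{All}$ with $k=O(d\log T)$.

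The third term in (2.2) is at most $\epsilon=\max\{\sqrt{dk/T},\epsilon_N\}$. Indeed, $b\ge b_N$ gives $M(\epsilon)=N$, and $(T\epsilon^2)(N\epsilon^{2+r})\ge dk$. This gives the following bound.

**Corollary 4.1.** $\mathfrak R(\mathsf{All})=\tilde O\big(d\sqrt T+TN^{-\beta/(2\beta+q)}\big)$.

## 5 LOWER BOUNDS

Our hard task has $\Phi(s,w,a)=\operatorname{sign}(w)\,a$. The actions are random unit vectors and their negatives, and $\theta^\star$ is one of them. The function $f$ has an independent bump of height at most $\Delta$ in each of $H$ cells.

A typical action has squared correlation $1/d$ with $\theta^\star$. While such actions are played, the rewards and the pretrained model together explain a fraction of about $\Delta^2(M+T/d)/H$ of the variance of a bump. Information about $\theta^\star$ accrues at this fraction of the usual rate $\Delta^2/d$. Requiring $k$ units of information in $T$ rounds gives (2.1).

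The proof must also show that an adaptive policy cannot use partial information to find more strongly correlated actions. The setup and proof are in Appendices E and F.

**Theorem 5.1.** There are constants $c,C>0$ such that the following holds whenever $C\log T\le k\le\sqrt d$. For every $b$-bit pretraining map, there is a task in $\mathsf{Par}_k\cap\mathsf{Act}_k$ with $\|\Phi\|_2\le1$ on which every policy has worst-case regret at least
$$\frac{c\,T\min\{1,\epsilon(T)\}}{\sqrt{\log T}}.$$
Consequently, both $\mathfrak R(\mathsf{Par}_k)$ and $\mathfrak R(\mathsf{Act}_k)$ equal $\tilde\Theta(T\min\{1,\epsilon(T)\})$.

**Corollary 5.1 (Model size).** Let $\epsilon_\infty$ be the value of $\epsilon_{\rm int}(T)$ for $b=\infty$, and let $b^\star=\min\{N,\epsilon_\infty^{-r}\}$. If $b\ge b^\star$, then $\epsilon_{\rm int}(T)=\epsilon_\infty$. If $b\le b^\star$, then
$$\epsilon_{\rm int}(T)\gtrsim\epsilon_\infty\min\{b^\star/b,\ Nd/T\}^{1/(4+2r)}.$$

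*Proof.* In the first case $M(\epsilon_\infty)=N$. In the second, $M(y\epsilon_\infty)\le2y^rNb/b^\star$ for $y\ge1$. The left side of (2.1) at $y\epsilon_\infty$ is therefore at most $dk\,y^{4+2r}\big(2b/b^\star+T/(Nd)\big)$. ∎

Thus about $b^\star$ bits are necessary when the third term dominates and $N\gg T/d$. The cells of the $\epsilon_\infty$-grid have auxiliary signal-to-noise ratio of order
$$N\epsilon_\infty^{2+r}\le\frac{dk}{T\epsilon_\infty^2}.$$
This is polynomially small whenever the third term polynomially exceeds the first. The stored cell averages are then mostly noise. Substituting $r=2$ and $d=\sqrt T$ in (2.1) gives (1.2).

**Corollary 5.2 (Unrestricted tasks).**

(i) If $N\ge T$, then $\mathfrak R(\mathsf{All})=\tilde\Theta\big(\min\{T,\ d\sqrt T+TN^{-\beta/(2\beta+q)}\}\big)$.

(ii) If $d$ is bounded, then $\mathfrak R(\mathsf{All})=\tilde\Theta\big(\sqrt T+T(N+T)^{-\beta/(2\beta+q)}\big)$ for every $N$.

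(iii) No bound $\tilde O\big(d\sqrt T+T(N+T)^{-\beta/(2\beta+q)}\big)$ holds in general, even for $b=\infty$.

*Proof.* Appendix F.3 proves the lower bounds in (i) and (ii). The upper bound in (i) is Corollary 4.1, which also covers (ii) when $N\ge T$. For bounded $d$ and $N<T$, (2.1) gives $\epsilon_{\rm int}(T)=\tilde O(T^{-2/(4+r)})$, which is dominated by the second term.

For (iii), take $\beta=1$, $q=2$, $d=T^{1/4}$, $N\le T^{3/4}$ and $k=\sqrt d$. The proposed bound is $\tilde O(T^{3/4})$, whereas Theorem 5.1 gives $\Omega(T^{37/48}/\sqrt{\log T})$. ∎

Part (ii) answers the small-$N$ question of Yan et al. (2026) for fixed feature dimension. The exponent involves all $q$ observed coordinates, and $N$ must be replaced by $N+T$.

**Discussion and future directions.** Predictive accuracy is the right guide to model size when $N\ge T$, but not in general when $N<T$. We have not determined the rate for $k>\sqrt d$ and $N<T$. In particular, for $\mathsf{All}$ our bounds on the third term can differ by a factor $d^{\beta/(8\beta+2q)}$. Algorithm 1 also assumes known smoothness and is not computationally efficient.

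## References

Barnes, L. P., Han, Y., and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*.

Brown, G., Bun, M., Feldman, V., Smith, A., and Talwar, K. (2021). When is memorization of irrelevant training data necessary for high-accuracy learning? *STOC*.

Cai, C., Cai, T. T., and Li, H. (2024). Transfer learning for contextual multi-armed bandits. *Annals of Statistics*.

Dasarathy, G., Gattani, V., and Jain, L. (2026). Stochastic linear bandits with partially observed actions. arXiv:2607.08971.

Du, S., Kakade, S., Wang, R., and Yang, L. (2020). Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.

Gerber, P. R. and Polyanskiy, Y. (2024). Likelihood-free hypothesis testing. *IEEE Transactions on Information Theory*.

Goldstein, L. and Messer, K. (1992). Optimal plug-in estimators for nonparametric functional estimation. *Annals of Statistics*.

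Hu, H. and Simchi-Levi, D. (2025). Pre-trained AI model assisted online decision-making under missing covariates: A theoretical perspective. arXiv:2507.07852.

Ingster, Y. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kirschner, J. and Krause, A. (2019). Stochastic bandits with context distributions. *NeurIPS*.

Klartag, B. and Regev, O. (2011). Quantum one-way communication can be exponentially stronger than classical communication. *STOC*.

Krishnamurthy, A., Wu, Z. S., and Syrgkanis, V. (2018). Semiparametric contextual bandits. *ICML*.

Lattimore, T. and Hao, B. (2021). Bandit phase retrieval. *NeurIPS*.

Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.

Lattimore, T., Szepesvári, C., and Weisz, G. (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.

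Ma, W. and Cai, T. T. (2026). Nonparametric bandits with single-index rewards: Optimality and adaptivity. arXiv:2512.24669.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Simchi-Levi, D. and Xu, Y. (2022). Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*.

Yan, H., Zhang, H., and Guo, Y. (2026). Learning with incomplete context: Linear contextual bandits with pretrained imputation. *AISTATS*. arXiv:2510.09908.

Yang, J., Lei, Q., Lee, J. D., and Du, S. S. (2022). Nearly minimax algorithms for linear bandits with shared representation. arXiv:2203.15664.

Zhu, Y., Foster, D. J., Langford, J., and Mineiro, P. (2022). Contextual bandits with large action spaces: Made practical. *ICML*.

## A Proof of Lemma 3.1

Work in $L_2(\mathcal N(0,2))$. The density of $\mathcal N(u,1)$ relative to this measure is
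$$\Lambda_u(w)=\sqrt2\exp(-w^2/4+uw-u^2/2).$$
For real $|u|\le1$ we have $\Lambda_u\le\sqrt{2e}<3$. Therefore $\|\Lambda_u\|^2\le3$ and $\|\partial_u\Lambda_u\|^2\le3$.

The map $u\mapsto\Lambda_u$ extends to an entire $L_2$-valued function, bounded on the complex disc $|u|\le2$. By Cauchy's estimate, its first $\kappa$ Taylor terms approximate it within $C2^{-\kappa}$ on $[-1,1]$. Choose $\kappa=O(\log T)$ so that this is at most $T^{-3}$.

Let the coordinates of $h$ be an orthonormal basis for the span of these Taylor coefficients. Put $\gamma[g]=\langle g,h\rangle$. Since $\alpha(u)=\langle\Lambda_u,h\rangle$, Bessel's inequality gives the bounds on $\alpha$ and $\gamma$. The moment bound follows from $\Lambda_u\le3$. Finally, $\alpha(u)^\top\gamma[g]$ is the inner product of $g$ with the projection of $\Lambda_u$ onto the span, while $\mathbb Eg(u+\xi)=\langle g,\Lambda_u\rangle$. ∎

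## B Proof of Lemma 4.1

By (2.1) and (2.2), every executed phase satisfies
$$n\epsilon^2\ge\lambda^2dk,\qquad\frac{Hk}{M(\epsilon)+n/d}\lesssim\frac{n\epsilon^4}{d}. \tag{B.1}$$
Let $\ell=C\log^3T$ with $C$ large.

**The estimate.** Use half the data for a regressogram on the $(\ell\epsilon_N)$-grid. Clip it to $[-1,1]$ and round it to multiples of $1/N$. If $\ell\epsilon_N\ge1$, take $\tilde f=0$ instead. This uses $O(b_N\ell^{-r}\log T)\le b/2$ bits. Binomial and sub-Gaussian tail bounds in each cell give (i) with probability $1-T^{-2}$.

If $\epsilon\ge\epsilon_N$, take every hint to be $\tilde\alpha$, the cell average of $\alpha\circ\tilde f$. Its error is $\tilde O(\epsilon)$, and $\epsilon^2\le n\epsilon^4/d$, so (3.3) holds.

**The stored averages.** Divide the remaining data equally among the $O(\log T)$ phases. Consider a phase with $\epsilon<\epsilon_N$ and $M=M(\epsilon)\ge n/d$. Put
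$$n_0=\lceil N/(H\ell)\rceil,\qquad n_1=\lfloor\min\{b,H,N\}/\ell\rfloor.$$
We have
$$M\asymp\max\{1,N/H\}\min\{b,H,N\},\qquad\max\{1,N/H\}\,\epsilon^2\le1.$$
Hence $\min\{b,H,N\}\gtrsim M\epsilon^2\ge\lambda^2k$. For $\lambda$ large, it follows that $n_1\ge J$ and $n_0n_1\gtrsim M/\ell^2$.

Take $n_1$ samples from this phase's data. Group each with $n_0-1$ unused samples from the same cell. For each group, store the cell and the average $\hat h$ of $h(W)$, rounded at random and without bias to $N^{-1}\mathbb Z^\kappa$.

With probability $1-O(T^{-2})$, the following all hold:

- Each cell is selected $O(\log T)$ times, since $n_1\le H$.
- If $n_0>1$, each cell contains $\Omega(N/(H\log T))$ further samples, so the supply suffices.
- All stored averages have norm at most $T^C$, by Chebyshev's inequality.

Each group then takes $O(\log^2T)$ bits, and all phases together take at most $b/2$ bits. The idealized output has an unlimited supply of samples in each cell and no limit on the stored norms.

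In the idealized output, the groups give i.i.d. vectors $\tilde\alpha+H\mathbf 1_{\rm cell}(\hat h-\tilde\alpha)$ with mean $\bar\alpha$. Their variance in any unit direction is at most
$$\max_{\rm cell}\mathbb E\big[\|\hat h-\tilde\alpha\|^2\mid\text{cell}\big]=\tilde O(1/n_0+\epsilon_N^2)=\tilde O(1/n_0).$$
The last step uses $H\ge b_N=N\epsilon_N^2$.

Average these vectors in $J$ blocks. Each block average has directional variance $\tilde O(k/M)$ and total variance $\tilde O(Hk/M)$. Since $M\ge n/d$, (B.1) gives (3.3). ∎

## C Proof of Lemma 4.2

Assume $m\ne0$, and put $e_j=U_j-m$. Scan the indices in order, letting $P$ be the sum of the errors kept so far. Keep $j$ if
$$|\langle e_j,m\rangle|\le4\sigma\|m\|,\qquad\|e_j\|\le4\tau,\qquad|\langle e_j,P\rangle|\le4\sigma\|P\|.$$
By Markov's inequality, each index is kept with conditional probability at least $13/16$. By the Azuma–Hoeffding inequality, at least $J/2$ indices are kept with probability at least $1-e^{-J/6}$.

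The largest value $y$ of $\|P\|$ satisfies $y^2\le8\sigma Jy+16\tau^2J$. Hence $y\le8\sigma J+4\tau\sqrt J$. The kept vectors therefore have average $m+e$, where
$$|\langle e,m\rangle|\le4\sigma\|m\|,\qquad\|e\|\le16\sigma+8\tau/\sqrt J.$$
The hypothesis on the list gives
$$\|m\|^2-4\sigma\|m\|\le\langle m+e,m\rangle\le\eta\big(\|m\|+16\sigma+8\tau/\sqrt J\big).$$
Rearranging proves the claim. ∎

## D Proof of Theorem 4.1

If no phase with $n\le T$ is executed, the bound is trivial. The failure events below contribute $O(1)$ to the regret.

We use the following median-of-means bound. Given $n$ i.i.d. variables of variance at most $D$, the median of $J'\le n$ block means has error $O(\sqrt{DJ'/n})$ except with probability $e^{-J'/8}$.

### D.1 The class $\mathsf{Par}_k$

Condition on $\tilde f$ and on the previous phases. Write $\operatorname{dist}_s$ for distance in the norm $|\cdot|_s$.

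**Step 1: the test vectors.** The definition of $\zeta$ gives, at each $s$,
$$\mathbb E\,\zeta\gamma_\theta^\top=0,\qquad\mathbb E\,\zeta\gamma_{\theta'}^\top=Q_s\preceq I,\qquad\mathbb E\,\zeta\zeta^\top\preceq DQ_s.$$
Thus $\mathbb E\langle X,v\rangle^2\le D\|v\|^2$, and $\mathbb EX=0$ when $\theta=\theta^\star$.

Now take $\theta'=\theta^\star$. Write $m=\mathbb EX$ and $\alpha_s=\alpha(f(s))$. On each cell, $m=\bar Q^{-1/2}\,\mathbb E[Q_S\alpha_S\mid\text{cell}]$. Since $\|\alpha_s-\bar\alpha(s)\|\le C\epsilon$, Cauchy–Schwarz for the quadratic form $\mathbb E\,u^\top Q_Su$ gives
$$\|m-\bar Q^{1/2}\bar\alpha\|\le C\epsilon. \tag{D.1}$$

For any decomposition $\alpha_s=v_1+v_2$, the first property in (3.1) gives
$$\operatorname{dist}_s(\mu,\mathcal V_\theta)\le|v_1^\top\gamma_{\theta^\star}|_s+|v_2^\top x|_s\le\|v_1\|+\sqrt{Dv_2^\top\Sigma_sv_2}.$$
The minimum of $\|v_1\|^2+Dv_2^\top\Sigma_sv_2$ over such decompositions is $\alpha_s^\top Q_s\alpha_s$. Together with (D.1), this yields
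$$\mathbb E\operatorname{dist}_S^2(\mu,\mathcal V_\theta)\le2\,\mathbb E\,\alpha_S^\top Q_S\alpha_S\le C(\|m\|^2+\epsilon^2). \tag{D.2}$$

**Step 2: the survivors.** For each pair $(\theta,\theta^\star)$, the algorithm uses hints for $m$. For stored hints, this follows from Lemma 4.1, $\bar Q\preceq I$ and (D.1). Online block averages have directional variance $O(DJ/n)$ and total variance $O(\kappa HDJ/n)$. They are used only when $M(\epsilon)<n/d$, so (B.1) gives (3.3).

By a union bound, Lemma 4.2 holds for all these pairs with probability $1-T^{-2}$.

There are at most $e^{2k}2^J$ tests, and their directions are independent of the testing rounds. With $J'$ a suitable multiple of $J$, all estimates have error at most $\eta$ with probability $1-T^{-2}$. Then $\theta^\star$ survives. Every survivor has $\langle v,m\rangle\le2\eta$ throughout its list for the pair with $\theta^\star$. Lemma 4.2 and (D.2) give
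$$\mathbb E\operatorname{dist}_S^2(\mu,\mathcal V_{\hat\theta})=\tilde O(\epsilon^2). \tag{D.3}$$

**Step 3: the fit.** If $N\ge n$, let $\mathcal F_0=\{\tilde f\}$. Otherwise, let $\mathcal F_0$ consist of the functions that are constant on grid cells with values in $\epsilon\mathbb Z\cap[-1,1]$. In both cases, (2.2) implies that $\log|\mathcal F_0|=\tilde O(n\epsilon^2)$ and that some member is uniformly within $\tilde O(\epsilon)$ of $f$.

Consider the functions $\nu=\alpha(f_0)^\top\gamma_\theta$ with $f_0\in\mathcal F_0$ and $\theta\in\Theta$. They are bounded by $1$, and one of them, $\nu_0$, is uniformly within $\tilde O(\epsilon)$ of $\mu$. Retain those satisfying
$$\mathbb E\operatorname{dist}_S^2(\nu,\mathcal V_{\hat\theta})\le\epsilon^2\log^CT.$$
By (D.3), $C$ can be chosen so that $\nu_0$ is retained. The new estimate $\hat\mu'$ minimizes the squared error on the last $n$ rounds among the retained functions.

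The excess squared loss is bounded, and its variance is at most a constant times its mean. Bernstein's inequality and a union bound therefore give, with probability $1-T^{-2}$,
$$\mathbb E(\hat\mu'-\mu)^2\le2\,\mathbb E(\nu_0-\mu)^2+\frac{C(k+\log|\mathcal F_0|+\log T)}{n}=\tilde O(\epsilon^2),$$
where actions are drawn from $p=p_S[\mathcal V_{\hat\theta}(S)]$.

For any $y\in\mathbb R^{\mathcal A}$, apply (3.1) to its nearest point in $\mathcal V_{\hat\theta}(s)$ and to the remainder. This gives
$$|y|_s\le(1+\sqrt{2\kappa})\operatorname{dist}_s(y,\mathcal V_{\hat\theta})+\sqrt{\kappa\,\mathbb E_py^2}.$$
Thus $\mathbb E|\hat\mu'-\mu|_S^2=\tilde O(\epsilon^2)$. None of these bounds depends on $\delta$, so we may choose $\lambda'$ such that
$$\mathbb E|\hat\mu'-\mu|_S^2\le\delta^2. \tag{D.4}$$

**Step 4: the regret.** We use an induction over phases in the style of Simchi-Levi and Xu (2022). Let $\Gamma(s,a)=\max_{a'}\mu(s,a')-\mu(s,a)$. We claim that each phase starts with
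$$|\hat\mu-\mu|(s,a)\le\tfrac14\Gamma(s,a)+e(s),\qquad\mathbb Ee(S)\le14\delta,$$
for some $e\ge0$. In the first executed phase $\delta\ge1/2$, so $e=1$ works.

The claim implies
$$\tfrac34\Gamma-2e\le\hat\Gamma\le\tfrac54\Gamma+2e.$$
By (3.1), the regret per round is $O(\delta)$. Moreover,
$$|\hat\mu'-\mu|(s,a)\le|\hat\mu'-\mu|_s\sqrt{\frac{\delta+\hat\Gamma}{\delta}}\le\frac{4|\hat\mu'-\mu|_s^2}{\delta}+\frac{\delta+\hat\Gamma}{16}.$$
By (D.4), the next phase satisfies the pointwise bound with $\mathbb Ee'\le5\delta+\mathbb Ee/8\le7\delta$. Its value of $\delta$ is at least half the current one, which proves the claim.

Each phase costs $\tilde O(n\epsilon(n))\le\tilde O(T\epsilon(T))$, and there are $O(\log T)$ phases.

### D.2 The class $\mathsf{Act}_k$

Normalize $\sup|g|=1$. Then $\mu(s,a)=u(s)y(a)$, where $u=\alpha(f)^\top\gamma[g]$ is Hölder and $y(a)=\theta^{\star\top}\psi(a)/2$. Put $y_*=\max y-\min y\le1$. We may assume $y_*>0$.

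**Labels suffice.** We use exponential weights with Kiefer–Wolfowitz exploration (Lattimore and Szepesvári, 2020, Theorem 27.1). Suppose rewards lie in $[-1,1]$ with conditional means $\vartheta_t^\top\psi(a)$, where $\vartheta_t$ is fixed before the action is drawn. Then its expected regret against any fixed action is $O(\sqrt{dkT})$. The cited proof allows reward noise, since the reward estimates remain unbiased and bounded, with weighted second moment $O(d)$.

Suppose contexts are labeled $\pm1$ so that, up to one global sign, the label equals $\operatorname{sign}u(s)$ whenever $|u(s)|>\epsilon'$. Run a separate copy of this algorithm for each label. One copy competes with a maximizer of $y$, and the other with a minimizer. The regret on labeled rounds is $O(\sqrt{dkT}+T\epsilon')$.

If $N\ge T$, labeling by the sign of $\alpha(\tilde f)^\top\gamma[g]$ finishes the proof. Assume from now on that $N<T$.

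**Finding two separated actions.** In phase $n$, play a Kiefer–Wolfowitz design for $\psi$ for $2n$ rounds. Let $\Sigma$ be its second-moment matrix. For each ordered pair of actions, use the scalar-valued test function
$$X=H\,\mathbf 1_{\mathrm{cell}(S)}\,(\psi(a)-\psi(a'))^\top\Sigma^{-1}\psi(A)R.$$
It has mean $(y(a)-y(a'))\bar u$ and directional second moment at most $4d$.

Form lists as in Algorithm 1, using $U_j^\top\gamma[g]$ when the hints are stored. Multiplying hints by $y_*$ does not change their list. Pool the lists, and estimate $\mathbb E\langle X,v\rangle$ within $\eta$ for every pooled direction and every pair. Stop if the largest estimate exceeds $5\eta$.

If the phase does not stop, apply Lemma 4.2 to the extreme pair of actions. It gives $y_*\|\bar u\|=\tilde O(\epsilon)$, and hence $y_*\|u\|_{L_2}=\tilde O(\epsilon)$. Any choice of actions in the next phase then has regret $\tilde O(\epsilon)$ per round. All these phases together cost $\tilde O(T\epsilon(T))$.

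If the phase stops, let $(v,a,a')$ have the largest estimate, and let $z\ge4\eta$ be its true value. Comparison with the extreme pair gives $y_*|\langle v,\bar u\rangle|\le z+2\eta\le3z/2$. Hence $|y(a)-y(a')|\ge y_*/2$.

**Labeling the cells.** Use the $\epsilon'$-grid with $\epsilon'=T^{-1/(2+r)}$. In an unlabeled cell, play $a$ or $a'$ with equal probability, and record $R$ or $-R$ respectively. Once the sum of $i$ records exceeds $\sqrt{Ci\log T}$ in absolute value, label the cell by the sign of that sum.

By Hoeffding's inequality, with probability $1-O(1/T)$ all labels equal the sign of $(y(a)-y(a'))\bar u$. On the same event, a cell stays unlabeled for $O(\log T/(y_*\bar u)^2)$ visits. Each such visit costs at most $y_*|\bar u|+C\epsilon'$. By Cauchy–Schwarz over cells, the total cost is
$$O\big(\sqrt{HT\log T}+T\epsilon'\big)=\tilde O(T\epsilon').$$
The labels are correct, up to the global sign, wherever $|u|>C\epsilon'$. Since $\epsilon'\le2\epsilon(T)$, the proof is complete. ∎

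## E Setup of the Lower Bound

Let $\mathbb B=\{\pm d^{-1/2}\}^d$, $k_0=k/4$ and $K=\lceil e^{3k_0}\rceil$. A *code* $u_1,\dots,u_K\in\mathbb B$ defines the task
$$\Theta=\{u_i\},\qquad\mathcal A=\{\pm u_i\},\qquad\Phi(s,w,a)=\operatorname{sign}(w)\,a,$$
with rewards in $\{\pm1\}$. This task belongs to $\mathsf{Par}_k\cap\mathsf{Act}_k$. Given $f$ and $S_t$, the mean reward is $m_t\langle\theta,A_t\rangle$, where $m_t=\mathbb E[\operatorname{sign}W_t\mid f,S_t]$ satisfies
$$|f(S_t)|/2\le|m_t|\le|f(S_t)|.$$

For a cell $j$ of the $\epsilon$-grid, let $\varphi_j$ be the sup-norm distance to its complement, rescaled to have maximum $1$. The *bump prior* is
$$f=\Delta\sum_{j=1}^H\omega_j\varphi_j,\qquad\omega_j\ \text{i.i.d. uniform on }[-1,1].$$
This function is admissible for $\Delta\le c\epsilon$, because
$$|f(s)-f(s')|\le2\Delta\min\{1,\ 2\epsilon^{-1/\beta}\|s-s'\|\}\le4(\Delta/\epsilon)\|s-s'\|^\beta.$$
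For a constant $c_1>0$ depending only on $q$,
$$\mathbb P(|m_t|\ge c_1\Delta)\ge1/2. \tag{E.1}$$

Fix a pretraining map. Before the first round, give the learner the collection $\mathcal E$ consisting of $Z$, the auxiliary observed contexts, all online observed contexts and all random seeds. Actions are then deterministic functions of $\mathcal E$ and the history $h_t=(A_i,R_i)_{i\le t}$. We always draw $\theta$ independently of $(f,\mathcal E)$.

Put
$$x=\frac{5k_0}{d}+\sqrt{\frac{2\log(2T^4)}{d}}.$$
The assumptions of Theorem 5.1 give $x^2\lesssim(\log T)/d$ and $x\le1/2$. In the *clipped model*, $\langle\theta,a\rangle$ is clipped to $[-x,x]$ in the reward mean. A *hit* is a round with $|\langle\theta,A_t\rangle|>x$. The clipped and original models give the same probability to each parameter–transcript pair without a hit.

## F Proof of Theorem 5.1

The first lemma bounds what the learner can know about $f$. The second shows that little information about $\theta$ means that hits are unlikely.

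**Lemma F.1.** Take the bump prior with $\Delta\le1/2$. Suppose that rewards are signs with means $m_t\chi_t$, where $\chi_t$ is a function of $(\theta,A_t)$ and $|\chi_t|\le\chi\le1$. Then $\hat m_t=\mathbb E[m_t\mid\mathcal E,\theta,h_{t-1}]$ satisfies
$$\mathbb E\hat m_t^2\le\frac{\Delta^4}{H}\Big(\min\big\{N,\ Cb(N/H+\log2H)\big\}+4T\chi^2\Big).$$

**Lemma F.2.** Fix a prior on $f$, and draw $\theta$ uniformly from $\mathbb B$. Suppose that every policy with actions in $\mathbb B$ has $I(\theta;h_T\mid\mathcal E)\le k_0/20$ in the clipped model. Then there is a code for which the following holds in the original model. If $\theta=u_i$ for a uniform index $i$, every policy has no hit with probability at least $3/4$.

### F.1 Proof of Lemma F.1

We first bound the Fisher information in $Z$, following Barnes et al. (2020). Condition on the contexts and seeds, and let $p(z\mid\omega)$ be the law of $Z$. Let $N_j$ be the number of auxiliary points in cell $j$.

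The raw-data score for $\omega_j$ is $\sqrt{v_j}\,G_j$. Here $v_j\le\Delta^2N_j$, and $G$ is a standard Gaussian vector given $\omega$. Thus
$$\partial_j\log p(Z\mid\omega)=\sqrt{v_j}\,\mathbb E[G_j\mid Z,\omega].$$
For an event $B$, Jensen's inequality applied to the Gaussian moment generating function gives $\|\mathbb E[G\mid B]\|^2\le2\log(1/\mathbb P(B))$. Therefore $\mathbb E\|\mathbb E[G\mid Z,\omega]\|^2\le2b$. Each coordinate also has second moment at most $1$.

Write $\mathcal I_j=\mathbb E(\partial_j\log p)^2$, now averaging over the contexts and seeds as well. We obtain
$$\sum_j\mathcal I_j\le\Delta^2\min\big\{N,\ 2b\,\mathbb E\max_jN_j\big\}\le\Delta^2\min\big\{N,\ Cb(N/H+\log2H)\big\}. \tag{F.1}$$

Now fix $t$, and let $j$ be the cell of $S_t$. Conditioning additionally on the other coefficients $\omega_{-j}$ can only increase $\mathbb E\hat m_t^2$. So consider the martingale
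$$V_i=\mathbb E[m_t\mid\mathcal E,\theta,\omega_{-j},h_i],\qquad0\le i<t.$$

As a function of $\omega_j$, $m_t$ is odd and bounded by $\Delta$. Hence $P(\omega_j)=\int_{\omega_j}^1m_t$ vanishes at $\pm1$ and satisfies $|P|\le\Delta$. Integration by parts gives
$$V_0=\mathbb E\big[P(\omega_j)\,\partial_j\log p(Z\mid\omega)\ \big|\ \mathcal E,\omega_{-j}\big].$$
Since $j$ is uniform and independent of the auxiliary data, $\mathbb EV_0^2\le\Delta^2\sum_j\mathcal I_j/H$.

The martingale does not move in rounds outside cell $j$. For a round $i$ inside that cell, Bayes' rule gives
$$V_i-V_{i-1}=\frac{R_i\chi_i\operatorname{Cov}(m_t,m_i)}{1+R_i\chi_i\,\mathbb Em_i},$$
where the moments are taken under the current posterior. This increment has absolute value at most $2\Delta^2\chi$. The expected number of such rounds is at most $T/H$. Orthogonality of martingale increments and (F.1) complete the proof. ∎

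### F.2 Proof of Lemma F.2

Write $\mathbb E_\theta$ for the uniform average over $\mathbb B$.

**Step 1: a diffuse posterior favors few actions.** Suppose that $0\le F\le e^{k_0}$ and $\mathbb E_\theta F\le1$. We claim that
$$B=\big\{a\in\mathbb B:\ \mathbb E_\theta\big[F(\theta)\mathbf 1\{|\langle\theta,a\rangle|>x\}\big]>T^{-4}\big\}$$
has measure at most $e^{-4k_0}$.

We use two-function hypercontractivity (O'Donnell, 2014, Section 10.1). For $\varrho$-correlated uniform points $(\theta,a)$ of the cube, it states that
$$\mathbb E\,F(\theta)G(a)\le\|F\|_{1+\varrho}\|G\|_{1+\varrho}.$$
Klartag and Regev (2011) use hypercontractivity for a related sampling statement on the sphere.

If the claim fails, the normalized indicator $G$ of $B$ has mean $1$ and is at most $e^{4k_0}$. For $y>0$, take $\varrho=\tanh y$. Then $\|F\|_{1+\varrho}\|G\|_{1+\varrho}\le e^{5k_0y}$. For independent uniform $\theta$ and $a$, it follows that
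$$\mathbb E\,F(\theta)G(a)e^{\pm yd\langle\theta,a\rangle}\le(\cosh y)^de^{5k_0y}\le e^{dy^2/2+5k_0y}.$$
Chernoff's method gives
$$\mathbb E\,F(\theta)G(a)\mathbf 1\{|\langle\theta,a\rangle|>x\}\le2e^{-(dx-5k_0)^2/(2d)}=T^{-4}.$$
This contradicts the definition of $B$.

**Step 2: choosing the code.** Fix $\mathcal E$. For a history $h_t\in(\mathbb B\times\{\pm1\})^t$, let $\Lambda_t(\theta)$ be its likelihood in the clipped model, with $f$ integrated out and normalized so that $\mathbb E_\theta\Lambda_t=1$. This is the posterior density under the uniform prior on $\mathbb B$. It depends on neither the policy nor the code. Reward probabilities lie in $[1/4,3/4]$, so $\Lambda_t\le3\Lambda_{t-1}$.

Define
$$\mathcal G_t=\Big\{\theta:\max_{i\le t}\Lambda_i(\theta)\le e^{k_0}\Big\},\qquad\nu_t(a)=\mathbb E_\theta\big[\Lambda_t\mathbf 1_{\mathcal G_t}\mathbf 1\{|\langle\theta,a\rangle|>x\}\big],$$
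$$F_{h_T}(\theta)=\Lambda_T(\theta)\,\mathbf 1\{\theta\in\mathcal G_T,\ h_T\text{ has no hit for }\theta\}.$$
Then $\nu_t\le3\nu_{t-1}$. Also $\nu_0$ is constant, so Step 1 gives $\nu_0\le T^{-4}$.

Call a code *good for $\mathcal E$* if:

(i) for every history, at most $4dT$ indices $i$ satisfy $\nu_t(u_i)>T^{-4}$;

(ii) for every complete history, $K^{-1}\sum_iF_{h_T}(u_i)\ge\mathbb E_\theta F_{h_T}-0.1$.

Draw the codewords independently and uniformly. For one history, Step 1 bounds the failure probability of (i) by $(Ke^{-4k_0})^{4dT}\le e^{-4dT}$. Hoeffding's inequality bounds that of (ii) by $\exp(-Ke^{-2k_0}/50)\le e^{-4dT}$, using $k\ge C\log T$.

There are at most $e^{3dT}$ histories. The law of $\mathcal E$ does not depend on the code. By Fubini's theorem, some fixed code is good for $\mathcal E$ with probability at least $0.99$.

**Step 3: hits under the uniform prior on $\mathbb B$.** Run any policy for this code in the clipped model, with $\theta$ uniform on $\mathbb B$.

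The process $\log\Lambda_t(\theta)$ is a submartingale. Its final value has mean $I(\theta;h_T\mid\mathcal E)$, and the negative part of that value has mean at most $1$. Doob's inequality gives
$$\mathbb P(\theta\notin\mathcal G_T)\le\frac{k_0/20+1}{k_0}\le0.1.$$

Now condition on a good $\mathcal E$, and consider a hit in round $t$ with $\theta\in\mathcal G_T$. Such hits with $\nu_{t-1}(A_t)\le T^{-4}$ have total probability at most $T^{-3}$.

Otherwise $A_t=\pm u_i$, where $\nu_j(u_i)$ first exceeded $T^{-4}$ at some time $j<t$. Given $h_j$, the event $\{\theta\in\mathcal G_j,\ |\langle\theta,u_i\rangle|>x\}$ has probability $\nu_j(u_i)\le3T^{-4}$. By (i), at most $4dT$ indices first cross the threshold at each time. These hits therefore have total probability at most $12dT^{-2}\le12/T$.

Combining these bounds gives
$$\mathbb E\big[\mathbf 1\{\mathcal E\text{ good}\}\,\mathbb E_\theta F_{h_T}\big]\ge0.88.$$

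**Step 4: returning to the code.** Given $\mathcal E$, the clipped transcript law under $\theta=u_i$ has density $\Lambda_T(u_i)$ relative to the transcript law in Step 3. By (ii), the probability of no hit for a uniform index $i$ is at least
$$\mathbb E\Big[\mathbf 1\{\mathcal E\text{ good}\}\,\frac1K\sum_iF_{h_T}(u_i)\Big]\ge0.78.$$
This probability is the same in the original model. ∎

### F.3 The three terms

A sign with mean $m$ has KL divergence at most $m^2$ from a fair sign. Comparing the clipped transcript with one in which all rewards are fair signs, the chain rule gives
$$I(\theta;h_T\mid\mathcal E)\le x^2\sum_{t=1}^T\mathbb E\hat m_t^2. \tag{F.2}$$

On the event of no hit, the regret in round $t$ is at least $|m_t|/2$. Whenever Lemma F.2 and (E.1) apply, the Bayes regret is therefore at least $c_1T\Delta/8$.

**The linear term.** Take $f\equiv\Delta$ with $\Delta=c\min\{1,\sqrt{dk/(T\log T)}\}$. Then (E.1) holds, and (F.2) is at most $Tx^2\Delta^2\le k_0/20$.

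**The interaction term.** We may assume that $\epsilon_{\rm int}(T)\ge\sqrt{dk/T}$. Take the bump prior with
$$\epsilon=\min\{1,\epsilon_{\rm int}(T)\},\qquad\Delta=\frac{c\,\epsilon}{\sqrt{\log T}}.$$
Then $\log2H=O(\log T)$. Lemma F.1 with $\chi=x$, together with (F.2) and (2.1), gives
$$I(\theta;h_T\mid\mathcal E)\le C\log^2T\;\frac{T\Delta^4\epsilon^r}{d}\Big(M(\epsilon)+\frac Td\Big)\le Cc^4k.$$
For small $c$, this is at most $k_0/20$.

**The nonparametric term.** Take one known unit vector $\theta$, with actions $\pm\theta$ and the same feature map. Use the bump prior with $\epsilon=(N+T)^{-1/(2+r)}$ and $\Delta=c\epsilon$. Lemma F.1 with $\chi=1$ gives $\mathbb E\hat m_t^2\le4c^2\Delta^2$. The Bayes regret per round is at least
$$\mathbb E|m_t|-\mathbb E|\hat m_t|\ge(c_1/2-2c)\Delta.$$
This argument holds for every $d$.

Choosing the task for the largest of the three terms proves Theorem 5.1. ∎

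Corollary 5.2 also uses the standard hypercube bound $\Omega(\min\{T,d\sqrt T\})$ (cf. Lattimore and Szepesvári, 2020, Section 24.1). In the present normalization, keep the same feature map and take $f\equiv1$, $\mathcal A=\mathbb B$ and $\Theta=\Delta\mathbb B$, with $\Delta=\frac12\min\{1,d/\sqrt T\}$. Flipping one coordinate of $\theta$ changes every reward mean by at most $2\Delta/d$, so the two transcript laws have KL divergence $O(1)$. Each wrong action coordinate costs $\Omega(\Delta/d)$. Assouad's lemma then gives regret $\Omega(T\Delta)$.
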